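# ROBUST ESTIMATION: THE MINIMAX RISK UNDER MEAN-SHIFT OUTLIERS AND CORRELATED NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with $n$ responses, a known design, normal errors with a known covariance matrix, and mean-shift outliers is considered. A prior is called hidden if the data explain at most half of the variance of every function of the parameter. For every design and covariance matrix, and more generally for every scale invariant normal mean problem, the minimax root mean square error is shown to equal the largest standard deviation of the target under a hidden prior, within a factor $O(\log^{3/2}n)$. For a linear contrast, the problem is further reduced to a first moment condition, at the cost of logarithmic factors in the risk and in the number of outliers. Up to logarithmic factors in the same two places, outliers that may depend on the errors increase the minimax error of a contrast by at most a factor $n^{1/6}$. This exponent is attained in the one-way random effects model with outliers confined to some of the groups. No efficient algorithm is claimed.

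*Mathematics Subject Classification*: 62F35, 62C20.

*Key words and phrases*: Correlated errors, Maximal correlation, Mean-shift outlier, Minimax risk, Modulus of continuity.

## 1. Introduction

Since Huber (1964), robust estimators have been judged by their worst risk over a class of contaminations. Wei (2013) extended Hampel's optimal bounded functions to a weighted criterion. He applied them to regression with correlated normal errors and examined the resulting estimators by simulation in the mean-shift outlier model. These functions are optimal among bounded functions with prescribed first moments. The accuracy of the best of all estimators in that model is the subject of this article.

The responses are
$$y=X\beta+w+e,\qquad e\sim N(0,\Sigma),\tag{1.1}$$
where the $n\times p$ matrix $X$ and the positive definite matrix $\Sigma$ are known. The shift $w$ is unknown and nonrandom. Its support belongs to a known nonempty family $\mathcal S$ of subsets of $\{1,\dots,n\}$, closed under taking subsets. The main example is the family $\mathcal S_k$ of sets with at most $k$ elements. The family of unions of $d$ members of $\mathcal S$ is denoted by $\mathcal S^d$, so that $\mathcal S_k^d=\mathcal S_{dk}$.

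For a linear functional on a convex parameter set, the minimax risk is determined by a two-point modulus of continuity (Donoho and Liu 1991; Donoho 1994). The parameter set in (1.1) is not convex. For a union of $N$ convex sets, Cai and Low (2004) gave upper and lower bounds which differ by a factor of order $(\log N)^{1/2}$, and Juditsky and Nemirovski (2018) extended this theory to other observation schemes. With $k$ outliers the factor is of order $[k\log(2n/k)]^{1/2}$, which can be a power of $n$.

Sharp rates have been found one model at a time. For independent errors with a common mean, they were obtained by Carpentier et al. (2021) for one-sided shifts and by Kotekal and Gao (2024). Regression with random or well-spread designs has been studied by d'Orsi et al. (2020) and Diakonikolas et al. (2026). The lower bounds in such problems typically use two priors with many matching moments (Lepski et al. 1999; see also Polyanskiy and Wu 2019), constructed for the model at hand.

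A characterization valid for all $X$, $\Sigma$ and $\mathcal S$ is given here. Throughout, $G$ is a standard normal vector in $R^n$, $\|\cdot\|$ is the Euclidean norm, $L=\log(2n)$, and $C$ is a universal constant which may change from line to line.

**Definition 1.1.** A *model* is a nonempty set $\mathcal M$ of pairs $(u,\tau)\in R^n\times R^q$. The observation is $Y=u+G$, the target is $\tau$, and the minimax risk is
$$R(\mathcal M)=\inf_T\sup_{(u,\tau)\in\mathcal M}\left(E\|T(Y)-\tau\|^2\right)^{1/2},$$
where $T$ may be randomized. The model is a *cone* if it is closed under multiplication by positive numbers.

The estimation of a contrast $c^t\beta$ in (1.1) corresponds to the cone
$$\mathcal M(\mathcal S)=\left\{\left(\Sigma^{-1/2}(X\beta+w),\,c^t\beta\right):\beta\in R^p,\ \operatorname{supp}w\in\mathcal S\right\},$$
whose minimax risk is abbreviated to $R(\mathcal S)$.

**Definition 1.2.** A *prior* is a finitely supported distribution $Q$ on $\mathcal M$. Let $V=(U,\tau)\sim Q$ and $Z_v=U+\sqrt v\,G$, with $G$ independent of $V$. The squared maximal correlation of $V$ and $Z_v$ is
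$$\varrho(Q,v)=\sup_g\frac{\operatorname{Var}\{E[g(V)\mid Z_v]\}}{\operatorname{Var}[g(V)]},$$
taken to be $0$ for a point mass. The prior is *hidden* if $\varrho(Q,1)\le 1/2$.

**Definition 1.3.** The *spectral modulus* of a model and the *first moment modulus* of (1.1) are
$$\omega(\mathcal M)=\sup\left\{\left(E_Q\|\tau-E_Q\tau\|^2\right)^{1/2}:Q\text{ is hidden}\right\},$$
$$\pi(\mathcal S,\varepsilon)=\sup\left\{E_Q\tau:Q\text{ is a hidden prior on }\mathcal M(\mathcal S),\ \|E_QU\|\le\varepsilon\right\}.$$
The abbreviation $\pi(\mathcal S)=\pi(\mathcal S,1)$ is used.

If only point masses are allowed, $\pi$ is the two-point modulus. If all priors are allowed, it is the modulus of the convex hull, which is infinite as soon as $c\ne0$ and any single response may be shifted. The hidden priors select the correct set between these extremes.

Section 2 states that $\omega$ determines the minimax risk of every cone within a factor $CL^{3/2}$. It also states that $\pi$ determines the risk of a contrast up to logarithmic factors in the risk and in the number of outliers, and it compares mean shifts with gross errors. Section 3 contains applications, including the model in which the comparison is sharp. The limitations are discussed in Section 4, and the proofs are collected in Section 5.

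## 2. Hidden Priors and the Minimax Risk

Four elementary facts are used repeatedly.

**(F1)** The maximal correlation is symmetric in its two variables, and it does not increase when either variable is replaced by a randomized function of itself. In particular, $\varrho(Q,v)$ is nonincreasing in $v$.

**(F2)** The maximal correlation between $(V_1,\dots,V_M)$ and $(Z_1,\dots,Z_M)$, for independent pairs $(V_i,Z_i)$, is the largest of the $M$ individual values (Witsenhausen 1975). Hence a product of hidden priors is hidden.

**(F3)** A prior is hidden if the values of $U$ form a set of diameter at most $1$. Indeed, $\varrho(Q,1)$ is the largest eigenvalue of $g\mapsto E\{E[g(V)\mid Z_1]\mid V\}$ on centered functions. This map multiplies $\max g-\min g$ by at most the largest total variation distance between two conditional laws of $Z_1$, which is at most $0.4$.

**(F4)** For a hidden prior, $\operatorname{Var}(a^tU)\le1$ for every unit vector $a$. Indeed, if this variance is $s$, linear regression on $a^tZ_1$ explains a fraction $s/(1+s)$ of it.

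### 2.1. Reduction of a prior by the data

The first theorem states that the data can turn any prior into one with small maximal correlation at a slightly higher noise level. No structure is required of the model.

**Theorem 2.1.** *Let $P$ be a prior on any model, $V=(U,\tau)\sim P$, $Y=U+G$, and let $J\ge1$ be an integer. There is a randomized function $\hat Q$ of $Y$, taking finitely many values among the priors on the support of $P$, with the following properties:*

*(i) $\varrho(\hat Q,18J^3)\le1/4$;*

*(ii) if $V'$ is drawn from $\hat Q$, the total variation distance between the laws of $(V,\hat Q)$ and $(V',\hat Q)$ is at most $(8n2^{-J})^{1/2}$.*

Decompositions of a measure into well concentrated components at a controlled cost in information were obtained by Austin (2018) and Eldan (2020). A small cost in information is not enough here, because a single bit can reveal the target. The point of Theorem 2.1 is that the component is selected from the observation itself.

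### 2.2. General cones

**Theorem 2.2.** *For every cone $\mathcal M\subset R^n\times R^q$,*
$$2^{-1/2}\,\omega(\mathcal M)\le R(\mathcal M)\le CL^{3/2}\,\omega(\mathcal M).$$

The lower bound is the familiar consequence of a bound on the maximal correlation (see Calmon et al. 2017). The upper bound shows that this method of obtaining lower bounds is always nearly sharp. The theorem applies to (1.1) with any vector of contrasts as the target, and the number of outliers is the same on both sides.

### 2.3. The first moment criterion

To use Theorem 2.2 for a lower bound, a prior under which the target varies but cannot be learned has to be found. For a contrast, it is enough to find a hidden prior under which the outliers cancel the regression function *on average*.

**Theorem 2.3.** *For every $X$, $\Sigma$, $c$ and $\mathcal S$ in (1.1),*

*(a) $R(\mathcal S)\le CL^{3/2}\,\pi(\mathcal S^2)$;*

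*(b) $\pi(\mathcal S)\le Cd^{5/2}n^{1/(2d)}R(\mathcal S^d)$ for every odd integer $d\ge3$.*

If $d$ is the least odd integer not smaller than $\max(3,\log_2n)$, then
$$\frac{\pi(\mathcal S_{\lfloor k/d\rfloor})}{CL^{5/2}}\le R(\mathcal S_k)\le CL^{3/2}\,\pi(\mathcal S_{2k}).\tag{2.1}$$
With a fixed $d$, the number of outliers changes only by a constant factor, and the loss is an arbitrarily small power of $n$. In (b), the matching of higher moments is done once for all models, by combining $d$ independent draws from the prior with suitable coefficients.

Like the two-point modulus, $\pi$ can be computed block by block.

**Corollary 2.1.** *Consider $M$ independent models of the form (1.1), each with its own parameters, its own family of supports and its own modulus $\pi_i(\varepsilon)$. Let $\pi(\varepsilon)$ be the modulus of the joint model with target $\sum_ic_i^t\beta_i$. Then*
$$\pi(\varepsilon)=\sup\left\{\sum_i\pi_i(\varepsilon_i):\sum_i\varepsilon_i^2\le\varepsilon^2\right\}.$$
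*If the models are identical and the target is the average of the $M$ contrasts, then the joint modulus satisfies $\pi_1(M^{-1/2})\le\pi(1)\le2\pi_1(M^{-1/2})$.*

### 2.4. Mean shifts and gross errors

A *gross error* is a random vector $w$ with support in $\mathcal S$ which may depend on $e$ in any way. Let $R^g(\mathcal S)$ be the infimum of the numbers $r$ for which some estimator satisfies $P(|T-c^t\beta|>r)\le1/10$ for all $\beta$ and all gross errors. For mean shifts, this criterion and $R(\mathcal S)$ agree within a universal factor, by Lemma 5.3 and Chebyshev's inequality.

For independent errors with a common mean and a small fraction of outliers, the two kinds of contamination give rates which differ only logarithmically (Kotekal and Gao 2024). The following bound holds in general.

**Theorem 2.4.** *For every $X$, $\Sigma$, $c$ and $\mathcal S$ in (1.1), $R^g(\mathcal S)\le12\,n^{1/6}\pi(\mathcal S^2)$. Consequently, for every odd $d\ge3$,*
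$$R^g(\mathcal S)\le Cd^{5/2}\,n^{1/6+1/(2d)}\,R(\mathcal S^{2d}).$$

Theorem 3.1 shows that the exponent $1/6$ cannot be lowered.

## 3. Applications

### 3.1. Moving average errors

Consider the location model with at most $k$ shifts and errors $e_t=\xi_t-\xi_{t-1}$, where the $\xi_t$ are independent standard normal variables. This is the boundary case of the MA(1) errors simulated by Wei (2013). For $1\le k\le n/4$,
$$\frac{(k/n)^{3/2}}{CL^4}\le R(\mathcal S_k)\le C(k/n)^{3/2}.\tag{3.1}$$

For the lower bound, cut the indices into $k$ runs of lengths at most $\ell=\lceil n/k\rceil$, and put $\beta=\ell^{-3/2}/2$. In each run, independently, subtract $\beta$ times the length of the run from one uniformly chosen response. The resulting mean vector has expectation zero.

Its partial sums $h_t$ vanish at the ends of the runs, and the part of $h$ in each run has norm at most $1/2$. Since $y$ is a function of $h+\xi$, the prior is hidden by (F1), (F2) and (F3). Hence $\pi(\mathcal S_k)\ge\ell^{-3/2}/2$, and (2.1) gives the lower bound in (3.1) for $k\ge d$. For $k<d$, it follows from the risk without outliers, since the generalized least squares estimator based on $\ell$ consecutive responses has variance $12/[\ell(\ell+1)(\ell+2)]$.

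For the upper bound, take the median of the generalized least squares estimators from $4k$ disjoint runs of length $\lfloor n/(4k)\rfloor$. By Markov's inequality, with probability $0.9$ fewer than $k$ of the clean runs have an error above $C(k/n)^{3/2}$. Lemma 5.3 then applies.

### 3.2. The one-way random effects model

Let
$$y_{gi}=\beta+A_g+e_{gi}+w_{gi},\qquad g=1,\dots,m,\quad i=1,\dots,b,$$
where the $A_g$ and $e_{gi}$ are independent standard normal variables, $n=mb$, and the target is $\beta$. Let $\mathcal S(a)$ consist of the sets which meet at most $am$ groups and contain at most $ab$ members of each group.

**Theorem 3.1.** *(a) If $b\ge\log(100m)$, then*
$$R(\mathcal S(1/2))\le C\left\{m^{-1/2}+[b^{-1}\log(100m)]^{1/4}\right\}.$$
*(b) If $0<a\le1$ and $ab\ge4\log(4m)$, then $R^g(\mathcal S(a))\ge a^2/16$.*

Thus a fixed proportion of such outliers rules out consistent estimation if they are gross errors, but permits a polynomial rate if they are mean shifts. Take $b=m^2$ and $\mathcal S=\mathcal S(1/(2D))$ for an integer $D$, so that $\mathcal S^D\subset\mathcal S(1/2)$. Whenever $b\ge8D\log(100m)$,
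$$\frac{R^g(\mathcal S)}{R(\mathcal S^D)}\ge\frac{n^{1/6}}{CD^2L^{1/4}}.$$
The power of $n$ in Theorem 2.4 is therefore sharp, even if the number of mean shifts is multiplied by any power of $\log n$.

### 3.3. Other outlier patterns

The proofs of Theorems 2.3 and 2.4 use only two properties of $\mathcal M(\mathcal S)$. It is a finite union of linear subspaces, and sums of $d$ of its elements lie in $\mathcal M(\mathcal S^d)$. The theorems therefore hold when $w$ in (1.1) is replaced by $Bw$ for any known matrix $B$ with $n$ rows, with $\mathcal S$ a family of sets of columns. This covers nonrandom innovation outliers, level shifts, and the estimation of one coefficient in sparse regression with a fixed design. The bounds do not depend on the number of columns of $B$.

## 4. Discussions

The hidden priors play the role for nonconvex normal mean problems that pairs of close points play for convex ones. The results have the following limitations.

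- The covariance matrix and the family $\mathcal S$ are known, and the errors are exactly normal.
- The estimators come from a minimax theorem. No efficient method is given for computing them or the moduli.
- The logarithmic factors are not claimed to be sharp. Theorems 2.3 and 2.4 compare different numbers of outliers, so they give rates only where the risk varies moderately with that number.
- The exponent $1/6$ is shown to be sharp over general families $\mathcal S$. Its sharpness for the particular families $\mathcal S_k$ is left open.

## 5. Proofs

Below, $H$, $I$ and $K(\cdot\|\cdot)$ denote entropy, mutual information and relative entropy. The bound $I(V;Z_v)\le E\|U-u_0\|^2/(2v)$, valid for every fixed $u_0$, is used without comment.

### 5.1. Theorem 2.1

A *label* for a prior $Q$ is a finite-valued variable $\theta$ generated from $V$ by a Markov kernel, independently of the noise in $Z_v$. The conditional law of $V$ given $\theta$ is denoted by $Q_\theta$. For $\lambda\ge0$, put
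$$\Gamma_{\lambda,v}(\theta)=I(\theta;Z_v)-\lambda I(\theta;V),\qquad\Delta_{\lambda,v}(Q)=\sup_\theta\Gamma_{\lambda,v}(\theta).$$
Then $0\le\Delta_{\lambda,v}(Q)\le I(V;Z_v)$, and $\Delta_{\lambda,v}$ is nonincreasing in $\lambda$ and $v$.

Two lemmas are needed. The first is the convex envelope description of maximal correlation (Witsenhausen and Wyner 1975; Ahlswede and Gács 1976; Anantharam et al. 2013).

**Lemma 5.1.** *(a) Every label satisfies $E\Delta_{\lambda,v}(Q_\theta)\le\Delta_{\lambda,v}(Q)-\Gamma_{\lambda,v}(\theta)$.*

*(b) The supremum defining $\Delta_{\lambda,v}(Q)$ is attained. An optimal label satisfies $\lambda I(\theta;V)\le I(\theta;Z_v)$, and $\varrho(Q_\theta,v)\le\lambda$ almost surely.*

The second lemma shows that a label can be imitated from an observation at little cost. It combines an information bound on overfitting, in the spirit of Xu and Raginsky (2017), with the shifted composition argument of Altschuler and Chewi (2023).

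**Lemma 5.2.** *Let $\theta$ be a label and $Y_0=U+\sqrt{v_0}\,G_0$, with $G_0$ independent of $(V,\theta)$. Let $\theta'$ be drawn from the conditional law of $\theta$ given $Y_0$, using only $Y_0$ and independent randomization. Then, for $v\ge v_0$ and $s>0$,*
$$I(\theta';V)\le I(\theta;V),\qquad I(\theta';Z_v)\ge I(\theta;Z_{v+s})-\frac{v_0}{s}I(\theta;V),$$
*where the noise in $Z_v$ and $Z_{v+s}$ is independent of everything else.*

#### 5.1.1. Proof of Lemma 5.1

The function $\Psi(Q)=I_Q(V;Z_v)-\lambda H(Q)$ is continuous on the simplex of priors supported in a given finite set. By the chain rule, $\Gamma_{\lambda,v}(\theta)=\Psi(Q)-E\Psi(Q_\theta)$. Hence $\Delta_{\lambda,v}=\Psi-\Psi^*$, where $\Psi^*$ is the lower convex envelope of $\Psi$. Jensen's inequality for $\Psi^*$ gives (a). Carathéodory's theorem and compactness give the attainment.

For an optimal label, $\Gamma_{\lambda,v}(\theta)\ge0$, and (a) gives $\Delta_{\lambda,v}(Q_\theta)=0$. Under $Q_\theta$, take a centered function $g$ and a binary label with probabilities $[1\pm xg(V)]/2$. As $x\to0$, its value of $\Gamma_{\lambda,v}$ is
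$$\frac{x^2}{2}\left(\operatorname{Var}\{E[g(V)\mid Z_v]\}-\lambda\operatorname{Var}[g(V)]\right)+O(x^4).$$
This cannot be positive, so $\varrho(Q_\theta,v)\le\lambda$.

#### 5.1.2. Proof of Lemma 5.2

The pairs $(\theta',Y_0)$ and $(\theta,Y_0)$ have the same law. Therefore
$$I(\theta';V)+I(\theta';Y_0\mid V)=I(\theta';Y_0)=I(\theta;Y_0)\le I(\theta;V),$$
which proves the first inequality.

The term $I(\theta';Y_0\mid V)$ is the expected relative entropy of the law of $Y_0$ given $(V,\theta')$ with respect to $N(U,v_0I)$. The transportation inequality of Talagrand (1996) states that any law $\nu$ can be coupled with $N(u,v_0I)$ at mean square distance at most $2v_0K(\nu\|N(u,v_0I))$. Thus there is $\tilde Y$, with law $N(U,v_0I)$ given $(V,\theta')$, such that
$$E\|Y_0-\tilde Y\|^2\le2v_0I(\theta;V).$$

With new independent standard normal vectors $G_1,G_2$, put
$$A=Y_0+\sqrt{v-v_0}\,G_1,\qquad\tilde A=\tilde Y+\sqrt{v-v_0}\,G_1.$$
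Then $(\theta',\tilde A)$ has the law of $(\theta',Z_v)$, and $(\theta',A+\sqrt s\,G_2)$ has the law of $(\theta,Z_{v+s})$.

Compare the conditional law of $(\tilde A,A+\sqrt s\,G_2)$ given $\theta'$ with the unconditional law of $(Z_v,Z_v+\sqrt s\,G_2)$. By the chain rule and the convexity of relative entropy, their expected relative entropy is at most
$$I(\theta';Z_v)+\frac{E\|A-\tilde A\|^2}{2s}\le I(\theta';Z_v)+\frac{v_0}{s}I(\theta;V).$$
By projection on the second coordinate, it is at least $I(\theta;Z_{v+s})$.

#### 5.1.3. Proof of Theorem 2.1

Put $v_0=J+1$ and $Y_j=Y+\sqrt{v_0}(G_j-\bar G)$ for $j=0,\dots,J$, where the $G_j$ are new standard normal vectors with average $\bar G$. Given $V$, the $Y_j$ are independent with law $N(U,v_0I)$. Define
$$s=8Jv_0,\qquad v_j=v_0+js,\qquad\lambda_j=\frac{j}{8J},\qquad\Delta_j=\Delta_{\lambda_j,v_j}.$$
Note that $v_J\le18J^3$ and $\lambda_J=1/8$.

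We construct finite-valued variables $\Theta_j$, each a randomized function of $Y_0,\dots,Y_j$, such that
$$E\Delta_j(P_{\Theta_j})\le2n\,2^{-j}.\tag{5.1}$$

Let $\Theta_0$ be a value of $U$ nearest to $Y_0$. Then $\|U-\Theta_0\|\le2\|Y_0-U\|$, so $E\|U-\Theta_0\|^2\le4nv_0$. This gives (5.1) for $j=0$.

Suppose that $\Theta_j$ is given, and write $Q=P_{\Theta_j}$. The noise in $Y_{j+1}$ is independent of $(V,\Theta_j)$. If $\Delta_{j+1}(Q)\le\Delta_j(Q)/2$, let $\theta'$ be constant. Otherwise, take a label $\theta$ attaining $\Delta_{j+1}(Q)$, and generate $\theta'$ from $Y_{j+1}$ as in Lemma 5.2. Since $\lambda_j+v_0/s=\lambda_{j+1}$,
$$\Gamma_{\lambda_j,v_j}(\theta')\ge\Gamma_{\lambda_{j+1},v_{j+1}}(\theta)=\Delta_{j+1}(Q)>\Delta_j(Q)/2.$$
Lemma 5.1(a) then gives
$$E\Delta_{j+1}(Q_{\theta'})\le E\Delta_j(Q_{\theta'})\le\Delta_j(Q)/2.$$
In both cases, $\Theta_{j+1}=(\Theta_j,\theta')$ satisfies (5.1).

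Finally, given $\Theta=\Theta_J$, let $\theta^*$ be a label attaining $\Delta_{1/4,v_J}(P_\Theta)$. Conditionally on $\Theta$,
$$\tfrac14I(\theta^*;V)\le I(\theta^*;Z_{v_J})\le\tfrac18I(\theta^*;V)+\Delta_J(P_\Theta).$$
Averaging and using (5.1) gives $I(\theta^*;V\mid\Theta)\le16n2^{-J}$.

Draw $\tilde\theta$ from the law of $\theta^*$ given $\Theta$, independently of $V$ given $\Theta$. Let $\hat Q$ be the law of $V$ given $\Theta$ and $\theta^*$, evaluated at $\theta^*=\tilde\theta$. This is a randomized function of $Y$, and (i) holds by Lemma 5.1(b) and (F1).

The triple $(V',\Theta,\tilde\theta)$ has the law of $(V,\Theta,\theta^*)$. The relative entropy of this law with respect to that of $(V,\Theta,\tilde\theta)$ is $I(\theta^*;V\mid\Theta)$. Pinsker's inequality gives (ii).

### 5.2. Theorem 2.2

The next lemma is the usual median amplification, combined over infinitely many confidence levels.

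**Lemma 5.3.** *Let $\mathcal M$ be a cone. If some estimator satisfies $P(\|T-\tau\|>r)\le1/10$ on all of $\mathcal M$, then $R(\mathcal M)\le Cr$.*

**Lemma 5.4.** *Let $\mathcal M$ be a cone, and let*
$$\mu=\sup\{E_Q\|\tau-E_Q\tau\|:\varrho(Q,1)\le1/4\}.$$
*Then $R(\mathcal M)\le CL^{3/2}\mu$.*

#### 5.2.1. Proof of Lemma 5.3

By adding a Brownian bridge to $tY$, one generates a Brownian motion with drift $u$ on $[0,1]$. Put $\sigma_j^2=2j^3$, and note that $\sum_jj/\sigma_j^2<1$. Disjoint increments therefore provide independent observations $Y_{ji}\sim N(u,\sigma_j^2I)$ for $1\le i\le j<\infty$.

Since $\mathcal M$ is a cone, each $T_{ji}=\sigma_jT(Y_{ji}/\sigma_j)$ is within $\sigma_jr$ of $\tau$ with probability at least $0.9$. Let $B_j$ be the set of points within $\sigma_jr$ of more than half of $T_{j1},\dots,T_{jj}$. It is compact and has diameter at most $2\sigma_jr$. By Hoeffding's inequality, $P(\tau\notin B_j)\le\exp(-0.32j)$.

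Take the least $j$ for which $\bigcap_{l\ge j}B_l$ is nonempty, and estimate $\tau$ by the lexicographically least point of this set. Let $j^*$ be the least index such that $\tau\in B_l$ for all $l\ge j^*$. Both $\tau$ and the estimate lie in $B_{j^*}$, so the error is at most $2\sigma_{j^*}r$. Since $j^*$ has geometric tails, $E\sigma_{j^*}^2\le C$.

#### 5.2.2. Proof of Lemma 5.4

Assume $\mu<\infty$. Put $J=\lceil\log_2(5000n)\rceil$ and $v=18J^3$, and fix $r>25\sqrt v\,\mu$. For any prior $P$, take $\hat Q$ from Theorem 2.1 and let $T=E_{\hat Q}\tau$.

After division by $\sqrt v$, the prior $\hat Q$ is among those defining $\mu$. Markov's inequality and Theorem 2.1(ii) show that, under $P$,
$$P(\|T-\tau\|>r)\le\frac1{25}+\frac1{25}<\frac1{10}.$$

We use the following form of the minimax theorem (Strasser 1985, Section 46). For a dominated family, a compact metric action space, and a bounded loss which is lower semicontinuous in the action, there is a randomized rule whose maximal risk equals the supremum of the Bayes risks over finitely supported priors.

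Apply it to the loss $1\{\|a-\tau\|>r\}$ on the one-point compactification of $R^q$, with loss $1$ at infinity. The action at infinity can afterwards be replaced by $0$. The resulting estimator satisfies the hypothesis of Lemma 5.3.

#### 5.2.3. Proof of Theorem 2.2

For a hidden prior, Definition 1.2 applied to each coordinate of $\tau$ gives
$$E\|\tau-E(\tau\mid Y)\|^2\ge\tfrac12E\|\tau-E\tau\|^2.$$
This proves the lower bound. The upper bound follows from Lemma 5.4, since $\mu\le\omega(\mathcal M)$.

### 5.3. Theorem 2.3

The first lemma supplies coefficients whose sum varies while their power sums of orders $2,\dots,d$ stay fixed.

**Lemma 5.5.** *Let $d\ge3$ be odd and $x_1=1/(16d)$. There are smooth functions $t_i(x)$ on $[0,x_1]$, $d$ in number, such that*
$$|t_i|\le d/2,\qquad|t_i'|\le2,\qquad\sum_it_i(x)=x,\qquad\sum_it_i't_i^j=0\quad(1\le j\le d-1).$$

The second lemma uses the construction of higher-order Stein kernels from a Poincaré inequality (Courtade et al. 2019; Fathi 2018).

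**Lemma 5.6.** *Let $Q$ be hidden, and let $W_i$ be independent copies of $U-EU$. Let $0<\delta\le1$ and $\alpha=\delta d^{-3/2}$, and put*
$$S(x)=G+\alpha\sum_it_i(x)W_i.$$
*The total variation distance between the laws of $S(0)$ and $S(x_1)$ is at most $\delta^d\sqrt n/4$.*

#### 5.3.1. Proof of Lemma 5.5

Write $d=2h+1$ and let $i$ range over $-h,\dots,h$. Solve
$$t_i'=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\qquad t_i(0)=i.$$
The right sides are the Lagrange basis polynomials for the nodes $t_i$, evaluated at $0$. Thus $\sum_it_i'f(t_i)=f(0)$ for every polynomial $f$ of degree less than $d$, which gives the identities.

Put $\eta=1/(8d)$. As long as all $|t_i-i|\le\eta$, we have $|t_j|\le(1+\eta)\max(|j|,1)$ and $|t_j-t_i|\ge(1-2\eta)|j-i|$. Consequently
$$|t_i'|\le\frac{(h!)^2}{(h+i)!(h-i)!}(1+4\eta)^d\le\exp(1/2)<2.$$
The solution therefore stays in this box up to time $\eta/2=x_1$.

#### 5.3.2. Proof of Lemma 5.6

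Let $Z=W+G$, where $W=U-EU$. Then $EZ=0$, and $E\|Z\|^2\le2n$ by (F4). In what follows, test functions are smooth and bounded, with bounded derivatives of all orders.

The Poincaré inequality for the normal law and (F1) give
$$\operatorname{Var}f(Z)=E\operatorname{Var}[f(Z)\mid V]+\operatorname{Var}E[f(Z)\mid V]\le E\|\nabla f(Z)\|^2+\tfrac12\operatorname{Var}f(Z).$$
Hence $\operatorname{Var}f(Z)\le2E\|\nabla f(Z)\|^2$.

By the Riesz representation theorem, every centered square integrable $a(Z)$ has a vector field $A$ such that $E\|A(Z)\|^2\le2Ea(Z)^2$ and
$$E[a(Z)f(Z)]=E[A(Z)^t\nabla f(Z)]\quad\text{for all }f.$$
Apply this to the coordinates of $Z$, subtract the mean of the resulting field, and repeat. After $d$ steps, for every test function $\phi:R^n\to R^n$,
$$E[Z^t\phi(Z)]=\sum_{j=1}^{d-1}\langle c_j,E\nabla^j\phi(Z)\rangle+E\langle A_d(Z),\nabla^d\phi(Z)\rangle.\tag{5.2}$$
Here the tensors $c_j$ and the field $A_d$ do not depend on $\phi$, and $E\|A_d(Z)\|^2\le2^{d+1}n$ in the Euclidean tensor norm.

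By Lemma 5.5, $\kappa^2=1-\alpha^2\sum_it_i^2$ does not depend on $x$, and $\kappa^2\ge3/4$. The vector $S(x)$ has the law of $\alpha\sum_it_iZ_i+\kappa G$, where the $Z_i$ are independent copies of $Z$.

For a Borel function $0\le f\le1$, put $F(z)=Ef(z+\kappa G)$. For a symmetric tensor $A$ of order $j$ and norm one, $\langle A,\nabla^jF(z)\rangle$ equals $\kappa^{-j}E[f(z+\kappa G)H_A(G)]$, where the Hermite polynomial $H_A$ has second moment $j!$. Thus $\|\nabla^jF\|\le(j!)^{1/2}2^{j/2}$.

Now
$$\frac{d}{dx}Ef(S(x))=\alpha\sum_it_i'\,E\left[Z_i^t\,\nabla F\left(\alpha\sum_lt_lZ_l\right)\right].$$
Apply (5.2) to each $Z_i$, conditionally on the others. The terms of order $j<d$ add up to
$$\alpha^{j+1}\left(\sum_it_i't_i^j\right)\left\langle c_j,E\nabla^{j+1}F\left(\alpha\sum_lt_lZ_l\right)\right\rangle=0.$$
Since $(d+1)!\le d^d$, the remainders add up to at most
$$2d\alpha\left(\frac{\alpha d}{2}\right)^d2^{d+1}\left[n(d+1)!\right]^{1/2}\le4d\,\delta^d\sqrt n$$
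in absolute value. Integration over $[0,x_1]$ completes the proof.

#### 5.3.3. Proof of Theorem 2.3

(a) Let $Q$ be a prior on $\mathcal M(\mathcal S)$ with $\varrho(Q,1)\le1/4$. Put
$$s=\operatorname{sign}(\tau-E_Q\tau)-E_Q\operatorname{sign}(\tau-E_Q\tau),\qquad Q'=(1+s/10)\,Q.$$
The density of $Q'$ with respect to $Q$ lies between $0.8$ and $1.2$. For every $g$,
$$\inf_fE_{Q'}[g(V)-f(Z_1)]^2\ge0.8\cdot\tfrac34\operatorname{Var}_Qg\ge\tfrac12\operatorname{Var}_{Q'}g,$$
so $Q'$ is hidden. Moreover,
$$E_{Q'}\tau-E_Q\tau=\tfrac1{10}E_Q|\tau-E_Q\tau|,\qquad\|E_{Q'}U-E_QU\|\le\tfrac1{10},$$
where the inequality follows from (F4) and $\operatorname{Var}_Qs\le1$.

For independent $V'\sim Q'$ and $V\sim Q$, the law of $(V'-V)/\sqrt2$ is a prior on $\mathcal M(\mathcal S^2)$. It is hidden by (F1) and (F2). Therefore
$$E_Q|\tau-E_Q\tau|\le10\sqrt2\,\pi(\mathcal S^2),$$
and Lemma 5.4 gives (a).

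(b) Let $Q$ be a hidden prior on $\mathcal M(\mathcal S)$ with $\|E_QU\|\le1$ and $E_Q\tau=r>0$. Let $T$ be an estimator with maximal root mean square error $R'<\infty$ on $\mathcal M(\mathcal S^d)$. By the lower bound in Theorem 2.2, $\operatorname{Var}_Q\tau\le2R'^2$.

Take $\delta=n^{-1/(2d)}$ in Lemma 5.6. Let $P_x$ be the law of $\alpha\sum_it_i(x)V_i$, where the $V_i$ are independent with law $Q$. This is a prior on $\mathcal M(\mathcal S^d)$.

Under $P_x$, the observation has the law of $S(x)+\alpha xE_QU$. Its laws for $x=0$ and $x=x_1$ are therefore within $1/4+\alpha x_1\le1/2$ in total variation.

Under $P_x$, the target has mean $\alpha xr$ and variance at most $\operatorname{Var}_Q(\tau)/4$. Hence $E(T-\alpha xr)^2\le4R'^2$. Integrate the inequality
$$T^2+(T-\alpha x_1r)^2\ge(\alpha x_1r)^2/2$$
against the smaller of the two densities of the observation. This gives $8R'^2\ge(\alpha x_1r)^2/4$, so $r\le91\,d^{5/2}n^{1/(2d)}R'$.

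### 5.4. Proof of Corollary 2.1

A product of hidden priors is hidden by (F2), which gives one inequality. Conversely, take a hidden prior on the joint model, and choose regression coefficients and shifts representing each of its atoms. The induced prior on each block is hidden by (F1). With $\varepsilon_i=\|EU_i\|$, we have $\sum_i\varepsilon_i^2=\|EU\|^2$ and $E\tau\le\sum_i\pi_i(\varepsilon_i)$. This gives the other inequality.

For the last assertion, the choice $\varepsilon_i=M^{-1/2}$ gives the lower bound. Shrinking a hidden prior towards the origin keeps it hidden, so
$$\pi_1(\varepsilon_i)\le(1+\varepsilon_i\sqrt M)\,\pi_1(M^{-1/2}).$$
Averaging over $i$ and using $\sum_i\varepsilon_i\le\sqrt M$ gives the upper bound.

### 5.5. Proof of Theorem 2.4

Fix $0<r<R^g(\mathcal S)$, and let
$$\mathcal E=\{u:(u,\tau)\in\mathcal M(\mathcal S^2)\text{ for some }|\tau|\ge r\}.$$
This set is a finite union of polyhedra and hence is closed.

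*Step 1. There are standard normal vectors $G,G'$ with $P(G-G'\in\mathcal E)\ge1/20$.*

Let $\gamma$ be the standard normal law. For a closed set $F$ of pairs, the largest probability of $F$ under a coupling of $\gamma$ with itself is the infimum of $\gamma(B_1)+\gamma(B_2)$ over Borel sets with $F\subset(B_1\times R^n)\cup(R^n\times B_2)$ (Strassen 1965; Kellerer 1984). If the claim failed, there would thus be a compact set $A$ with $\gamma(A)\ge0.9$ and $(A-A)\cap\mathcal E=\emptyset$.

For every $Y$, the set
$$\{\tau:(u,\tau)\in\mathcal M(\mathcal S),\ Y-u\in A\text{ for some }u\}$$
would then have diameter at most $r$. Its supremum, taken to be $0$ if the set is empty, is a Borel estimator. It is within $r$ of $c^t\beta$ whenever $\Sigma^{-1/2}e\in A$, whatever the gross error. This contradicts $r<R^g(\mathcal S)$.

*Step 2. Construction of a prior.*

Condition on the event $G-G'\in\mathcal E$. Choose measurably a set $S\in\mathcal S^2$ and a number $a\in[-1,1]$ such that $(a(G-G'),r)$ is a point of the model with shifts supported in $S$. Let $U$ be the conditional expectation of $a(G-G')$ given $S$. For fixed $S$ these points form an affine space, so the law $P$ of $(U,r)$ is a prior on $\mathcal M(\mathcal S^2)$.

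By the Jensen and Cauchy–Schwarz inequalities,
$$E_P\|U\|^2\le80n,\qquad E_P\exp(z^tU)\le40\exp(2\|z\|^2)\quad(z\in R^n).$$
The variational formula for relative entropy, with $z=E_QU/4$, now gives for every prior $Q$
$$\|E_QU\|^2\le8K(Q\|P)+32.\tag{5.3}$$

*Step 3. Selection of a hidden component.*

Put $v=128n^{1/3}$. Let $\theta$ attain $\Delta_{1/2,v}(P)$, and write $I_0=I(\theta;V)$. The identity of Guo et al. (2005) states that, for any prior,
$$K\left(\operatorname{law}(Z_v)\,\|\,N(0,vI)\right)=\frac12\int_0^{1/v}E\|E(U\mid Z_{1/s})\|^2\,ds.$$
Apply it to each $P_\theta$, and apply (5.3) to the law of $V$ given $(\theta,Z_{1/s})$. Since $I(V;\theta,Z_{1/s})\le I_0+40ns$, we obtain
$$\frac{I_0}{2}\le I(\theta;Z_v)\le E\,K\left(\operatorname{law}(Z_v\mid\theta)\,\|\,N(0,vI)\right)\le\frac{4I_0+16}{v}+\frac{80n}{v^2}.$$
As $v\ge16$, it follows that $I_0\le4+320n/v^2$.

Some value of $\theta$ has $K(P_\theta\|P)\le I_0$. For this value, divide the prior $P_\theta$ by $\sqrt v$. The result is hidden by Lemma 5.1(b), and its target equals $r/\sqrt v$. By (5.3), the mean of its first component has squared norm at most
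$$\frac{64}{v}+\frac{2560n}{v^3}\le1.$$
Thus $\pi(\mathcal S^2)\ge r/\sqrt v$, which proves the first assertion. The second follows from Theorem 2.3(b).

### 5.6. Proof of Theorem 3.1

(a) The statistic $S_g=\sum_i(y_{gi}-\bar y_g)^2$ is noncentral chi-square with $b-1$ degrees of freedom and noncentrality $\nu_g=\sum_i(w_{gi}-\bar w_g)^2$. At least half of the $w_{gi}$ vanish, so $\nu_g\ge b\bar w_g^2/2$.

Put $x=\log(100m)$. Retain the groups with $S_g\le b-1+4\sqrt{bx}$, and let $T$ be the average of their group means, or $0$ if none is retained.

By Birgé (2001, Lemma 8.1), with $\sigma_g^2=b-1+2\nu_g$, each of the events
$$S_g-ES_g\ge2\sigma_g\sqrt x+2x,\qquad S_g-ES_g\le-2\sigma_g\sqrt x$$
has probability at most $\exp(-x)$. Use the first bound for the clean groups and the second for the others. With probability at least $0.99$, all clean groups are retained, and every retained group has $\nu_g\le20\sqrt{bx}$ and hence $\bar w_g^2\le40\sqrt{x/b}$.

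The group means are independent of the $S_g$ and have variances at most $2$. At least $m/2$ groups are clean. Chebyshev's inequality therefore gives
$$P\left(|T-\beta|>8m^{-1/2}+7(x/b)^{1/4}\right)\le0.01+\tfrac1{16}<\tfrac1{10}.$$
Lemma 5.3 completes the proof of (a).

(b) Put $\delta=a^2/8$. The law $N(0,1)$ is a mixture of uniform laws on centered intervals, whose random length $\ell$ satisfies $E(1/\ell)<1$, this expectation being the density at zero. Cut each interval into $\lceil\ell/a\rceil$ equal pieces. Then $N(0,1)$ is a mixture of uniform laws on intervals of length $\ell'\le a$, with $E(1/\ell')\le2/a$.

The uniform law on such an interval can be coupled with its translate by $\delta$ so that the two variables differ with probability at most $\delta/\ell'$, and never by more than $a$. Use this coupling, independently in each group, for the levels $\beta+A_g$ under $\beta=0$ and $\beta=\delta$. The levels differ with probability at most $a/4$. By Markov's inequality, they differ in at most $am$ groups with probability at least $3/4$.

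Given the levels, couple the responses maximally and independently. Each pair of responses differs with probability at most $0.4a$, and does not differ if the levels agree. By the Chernoff bound, a given group has more than $ab$ differences with probability at most $\exp(-ab/4)\le1/(4m)$.

Thus, with probability at least $1/2$, the two samples differ on a set in $\mathcal S(a)$. On this event a gross error can turn the first sample into the second. No estimator can then be within $r<\delta/2$ of $\beta$ with probability $0.9$ in both cases, so $R^g(\mathcal S(a))\ge\delta/2$.
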